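\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[bookmarksnumbered, colorlinks, plainpages]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Bennett and Hoeffding inequalities without a trace]{Bennett and Hoeffding inequalities in noncommutative probability spaces without a trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study tail bounds in a von Neumann algebra with a faithful normal state $\varphi$ that need not be a trace. For self-adjoint elements with modular spectrum in $[-K,K]$, we prove a reverse Golden--Thompson inequality. It yields a Bennett inequality and the following Hoeffding inequality. Let $x_1,\ldots,x_n$ be martingale differences with modular spectrum in $[-K,K]$ such that $a_j\leq x_j\leq b_j$ for real numbers $a_j<b_j$. Then for $t>0$,
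\[
\varphi\Big(\chi_{[t,\infty)}\Big(\sum_{j=1}^nx_j\Big)\Big)\leq\exp\left\{\frac{-2t^2}{\kappa\sum_{j=1}^n(b_j-a_j)^2}\right\},\qquad \kappa=\frac K2\coth\frac K2 .
\]
The factor $\kappa$ is best possible for every $K$. For centered variables in modular invariant subalgebras that are successively independent over $\mathbb{C}$, the best factor is asymptotic to $K/\log K$ as $K\to\infty$. If the modular spectrum is unrestricted, then for such variables the Rosenthal inequality for the moments $\varphi(|\sum_j x_j|^p)$ holds at $p=4$ and fails for every $p>4$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, a noncommutative probability space $(\M,\varphi)$ is a von Neumann algebra $\M$ with a faithful normal state $\varphi$. We do not require $\varphi$ to be a trace, and $\M$ may be of type III. The distribution of a self-adjoint $x\in\M$ is given by its spectral projections, and we write $\Prob(x\geq t):=\varphi(\chi_{[t,\infty)}(x))$. The functional calculus gives
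\begin{equation}\label{cheb}
\Prob(x\geq t)\leq e^{-\lambda t}\varphi(e^{\lambda x})\qquad(\lambda\geq0).
\end{equation}

Let $(\sigma_t)$ be the modular group of $\varphi$; see \cite{TAK}. We say that $x\in\M$ has \emph{bandwidth at most $K$} if $t\mapsto\sigma_t(x)$ extends to an entire function with $\|\sigma_z(x)\|\leq Ce^{K|\im z|}$ for some $C$. By the Phragm\'en--Lindel\"of principle, one can then take $C=\|x\|$. Equivalently, the modular spectrum of $x$, that is, its Arveson spectrum for $(\sigma_t)$, lies in $[-K,K]$. These elements form a linear space. If $\varphi$ is a trace, then every element has bandwidth $0$.

For matrices with $\varphi=\Tr(e^{-H}\,\cdot\,)$, the condition says that $x$ does not connect eigenvalues of $H$ that are more than $K$ apart. Consider, for instance, a product state whose one-site densities have condition number at most $e^{\Delta}$. Any sum of operators acting on at most $k$ sites each has bandwidth at most $k\Delta$, however many sites there are. We put
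\[
\kappa=\kappa(K)=\frac K2\coth\frac K2\quad(K>0),\qquad\kappa(0)=1.
\]

A von Neumann subalgebra $\N\subseteq\M$ is called \emph{invariant} if $\sigma_t(\N)=\N$ for all $t$. By Takesaki's theorem, this holds exactly when there is a normal conditional expectation $\E_\N$ onto $\N$ with $\varphi\circ\E_\N=\varphi$. Given invariant subalgebras $\M_0\subseteq\cdots\subseteq\M_n$ with expectations $\E_0,\ldots,\E_n$, we call $x_1,\ldots,x_n$ \emph{martingale differences} if $x_j\in\M_j$ and $\E_{j-1}(x_j)=0$. We write $S_j=x_1+\cdots+x_j$.

Let $\N\subseteq\A_1,\ldots,\A_n$ be invariant subalgebras, put $\M_0=\N$, and let $\M_j$ be generated by $\A_1,\ldots,\A_j$. The $\A_j$ are \emph{successively independent over $\N$} if $\E_\N(xy)=\E_\N(x)\E_\N(y)$ for all $x\in\A_j$, $y\in\M_{j-1}$ and all $j$. In this case $\varphi(xy)=\varphi(\E_\N(x)y)=\varphi(x\E_\N(y))$, whence
\begin{equation}\label{square}
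\E_{j-1}(x)=\E_\N(x),\qquad \E_{\A_j}(y)=\E_\N(y)\qquad(x\in\A_j,\ y\in\M_{j-1}).
\end{equation}
In particular, elements $x_j\in\A_j$ with $\E_\N(x_j)=0$ are martingale differences.

We denote Araki's relative entropy by $D(\psi\|\psi')$. For self-adjoint $x$ we set
\[
P(x)=\sup\{\psi(x)-D(\psi\|\varphi):\ \psi\text{ is a normal state on }\M\}.
\]
The function $P$ is convex and $|P(x)-P(y)|\leq\|x-y\|$. If $\varphi$ and $\psi$ have bounded invertible densities $\rho$ and $\omega$ with respect to a finite trace $\tau$, then
\[
D(\psi\|\varphi)=\tau(\omega(\log\omega-\log\rho)),\qquad P(x)=\log\tau(e^{\log\rho+x}).
\]
The following facts are standard; see \cite[Chapters 5 and 12]{OP} and \cite{AR1}.

\begin{lemma}\label{ent}
Let $\psi,\psi'$ be normal states and $x\in\M$ be self-adjoint.\\
(i) $D(\psi\circ T\|\psi'\circ T)\leq D(\psi\|\psi')$ for every normal unital completely positive map $T$. In particular, restriction to a subalgebra does not increase $D$.\\
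(ii) $D(\psi\|\psi')\geq\psi(x)-\log\psi'(e^x)$.\\
(iii) If $\N$ is invariant, then $D(\psi\|\varphi)=D(\psi|_\N\|\varphi|_\N)+D(\psi\|\psi\circ\E_\N)$.\\
(iv) $P(x)=\log\varphi^x(1)$, where $\varphi^x$ is the unique faithful normal positive functional whose Connes cocycle $\Gamma_t$ with respect to $\varphi$ satisfies $\Gamma_t'=i\Gamma_t\sigma_t(x)$.
\end{lemma}

Part (ii) contains the Golden--Thompson inequality in the form due to Araki \cite{AR2},
\begin{equation}\label{GT}
P(x)\leq\log\varphi(e^x).
\end{equation}

In the early 1960s, Bennett \cite{BEN} and Hoeffding \cite{HOE} proved their tail bounds for sums of bounded independent random variables. Junge and Zeng \cite{JZ} obtained the Bennett inequality for successively independent operators. Sadeghi and Moslehian \cite{SM1} introduced a parameter $1\leq r\leq2$ into it and proved the corresponding Hoeffding inequality. Martingales are treated in \cite{SM2, JOWZ}, and Kumar and Meka \cite{KM} have recently extended the Golden--Thompson inequality to all functions with convex second derivative.

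These tail bounds concern a trace, and the reason can be seen in \eqref{GT}. For a general state, the usual induction on the number of summands controls $P(\lambda S_n)$, whereas \eqref{cheb} requires the larger quantity $\log\varphi(e^{\lambda S_n})$. The Burkholder and Rosenthal inequalities of Junge and Xu \cite{JX} hold for general states; see also \cite{HJX}. However, they estimate Haagerup norms such as $\|\rho^{1/2p}S_n\rho^{1/2p}\|_p$, and these do not dominate the moments $\varphi(|S_n|^p)$.

For non-tracial states on matrix algebras, Rouz\'e and Datta \cite{RD} and De Palma and Rouz\'e \cite{DR} derived Gaussian tails from entropy inequalities. Their bounds involve Lipschitz norms of $\rho^{-1/2}x\rho^{1/2}$, an operator which can exceed $x$ by a factor $e^{K/2}$ when $x$ has bandwidth $K$. Other tail bounds, such as those in \cite{ANS, DP}, rely on the tensor structure of a spin system and on the locality of the observable.

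In this paper, we prove that if a self-adjoint $x$ has bandwidth at most $K$, then
\[
P(x)\leq\log\varphi(e^x)\leq\mathbb{E}\,P(\xi x).
\]
Here $\xi$ is an explicit real random variable, depending only on $K$, with $\mathbb{E}\xi=1$ and $\mathbb{E}\xi^2=\kappa$ (Theorem \ref{RGT}). We deduce that martingales of bandwidth at most $K$ satisfy the Bennett and Hoeffding inequalities with the exponent divided by $\kappa$ (Theorems \ref{BEN} and \ref{HOE}). In the Hoeffding inequality, and in the Bennett inequality with $r=2$, this factor is optimal for each $K$ (Theorem \ref{OPT}). Under successive independence over $\mathbb{C}$, the optimal factor in the Hoeffding inequality is asymptotic to $K/\log K$ (Theorem \ref{IND}). Without a bound on the bandwidth, the Rosenthal inequality for successively independent variables holds at $p=4$ and at no larger exponent (Theorem \ref{ROS}).

\section{Reverse Golden--Thompson inequality}

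The main result of this section is proved by complex interpolation, a method applied to multivariate trace inequalities by Sutter, Berta and Tomamichel \cite{SBT}. Here we interpolate along a curve adapted to the bandwidth and combine the outcome with a comparison argument.

\begin{theorem}[Reverse Golden--Thompson inequality]\label{RGT}
Let $K>0$ and let $x\in\M$ be self-adjoint with bandwidth at most $K$. Then
\begin{equation}\label{main}
\log\varphi(e^x)\leq\frac1K\int_0^{K/2}\left[(1+\sech s)P\Big(\frac{\kappa x}{\cosh s}\Big)+(1-\sech s)P\Big(\frac{-\kappa x}{\cosh s}\Big)\right]ds.
\end{equation}
The right-hand side equals $\mathbb{E}P(\xi x)$ for a real random variable $\xi$ such that
\begin{equation}\label{xi}
|\xi|\leq\kappa,\qquad\mathbb{E}\xi=1,\qquad\mathbb{E}\xi^2=\kappa.
\end{equation}
\end{theorem}

We first pass to a bounded density, in the spirit of Haagerup's reduction method \cite{HJX}.

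\begin{lemma}\label{red}
For each $L>0$ there are a von Neumann algebra $\mathfrak{R}_L$ with a faithful normal finite trace $\tau$, a state $\varphi_L=\tau(\rho\,\cdot\,)$ with $\rho\in\mathfrak{R}_L$ invertible, and a normal unital completely positive map $T_L:\M\to\mathfrak{R}_L$ such that\\
(i) $T_L(\sigma_t(x))=\rho^{it}T_L(x)\rho^{-it}$ for all $x\in\M$;\\
(ii) $P_L(T_Lx)\leq P(x)$ for self-adjoint $x$, where $P_L$ is associated with $\varphi_L$;\\
(iii) $\varphi_L(e^{T_Lx})\to\varphi(e^x)$ as $L\to\infty$ if $x$ has finite bandwidth.
\end{lemma}

\begin{proof}
We use the following properties of the crossed product $\mathfrak{R}=\M\rtimes_\sigma\mathbb{R}\supseteq\M$; see \cite[Chapters X and XII]{TAK}. There are a self-adjoint operator $H$ affiliated with $\mathfrak{R}$ and a faithful normal semifinite trace $\tau$ on $\mathfrak{R}$ such that
\[
\sigma_t(x)=e^{-itH}xe^{itH},\qquad\tau(g(H)xg(H))=\varphi(x)\int g(s)^2e^s\,ds
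\]
for $x\in\M$ and bounded real Borel functions $g$ with compact support.

Write $p_I=\chi_I(H)$ and $p=p_{[0,L]}$. Put $\mathfrak{R}_L=p\mathfrak{R}p$, $\rho=L^{-1}e^{-H}p$ and $T_Lx=pxp$. Then (i) holds and $\varphi_L\circ T_L=\varphi$. Hence (ii) follows from Lemma \ref{ent}(i).

Let $x$ have bandwidth at most $K$. For compact intervals $I,J$ and real $s$, analytic continuation gives $p_Jxp_I=e^{-sH}p_J\sigma_{is}(x)p_Ie^{sH}$. Letting $s\to\infty$ or $s\to-\infty$, we see that $p_Jxp_I=0$ when the distance between $I$ and $J$ exceeds $K$. Thus, for $L>2kK$ and $q=p_{[kK,L-kK]}$, we have $(pxp)^kq=x^kq$. Since $q$ commutes with $\rho$ and $\varphi_L(p-q)=2kK/L$, we obtain
\[
\Big|\varphi_L((T_Lx)^k)-\Big(1-\frac{2kK}L\Big)\varphi(x^k)\Big|\leq\frac{2kK}L\|x\|^k .
\]
So all moments converge. As $\|T_Lx\|\leq\|x\|$, this proves (iii).
\end{proof}

By Lemma \ref{red}, it suffices to prove Theorem \ref{RGT} when $\varphi=\tau(\rho\,\cdot\,)$, where $\tau$ is a finite trace and $\rho\in\M$ is invertible. We assume this until the end of its proof. Write $\|y\|_p=\tau(|y|^p)^{1/p}$, and set
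\[
h=\rho^{1/K},\qquad \gamma=\frac1{2\sinh(K/2)},\qquad c_0=\cosh\frac K2 .
\]
The bandwidth condition becomes
\begin{equation}\label{type}
\|h^{-z}xh^z\|\leq e^{|\re z|}\|x\|\qquad(z\in\mathbb{C}).
\end{equation}
Define $f$ on $[-c_0,c_0]$ by $f=0$ on $[-1,1]$ and
\[
f(\pm\cosh\beta)=\log\big\|e^{\pm\gamma\sinh(\beta)x}h^\beta\big\|_{K/\beta}\qquad(0<\beta\leq K/2).
\]
Since $\|h^\beta\|_{K/\beta}=1$, we have $|f(\pm\cosh\beta)|\leq\gamma\sinh(\beta)\|x\|$. It follows that $f$ is continuous, also at $\pm1$. Moreover,
\begin{equation}\label{end}
f(c_0)=\log\|e^{x/2}\rho^{1/2}\|_2=\tfrac12\log\varphi(e^x).
\end{equation}
For a real polynomial $q$ and $c\in\mathbb{R}$, expand $q(c\cos\theta)=\sum_{k\geq0}\alpha_k\cos k\theta$ and put $(\Lambda q)(c)=\sum_kk\alpha_k$.

\begin{lemma}\label{touch}
Let $q$ be a real polynomial. If $f-q$ attains its maximum over $[-c_0,c_0]$ at a point $c$ with $|c|>1$, then
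\[
(\Lambda q)(c)\leq K^{-1}P(K\gamma cx).
\]
\end{lemma}

\begin{proof}
Replacing $x$ by $-x$ and $q(y)$ by $q(-y)$ if necessary, we may assume that $c=\cosh\beta_0$ with $0<\beta_0\leq K/2$.

First we construct the curve. The four zeros of $R(\zeta)=c^2(1+\zeta^2)^2-4\zeta^2$ are the points $e^{i\theta}$ with $c\cos\theta=\pm1$. Hence $R$ has a square root that is continuous on the closed unit disc, holomorphic inside it and near $1$, and positive on $[0,1]$. The function $N=\frac12\big(c(1+\zeta^2)+\sqrt R\big)$ satisfies
\[
N^2-c(1+\zeta^2)N+\zeta^2=0,\qquad N(0)=c,
\]
so it has no zero in the closed disc. Let $u=\log N$, with the branch that is real on $[0,1]$, and let
\[
\eta=\zeta/N,\qquad w=\gamma(c\zeta-\eta).
\]
Then $u$ and $w/\zeta$ are bounded, and
\begin{equation}\label{jouk}
\eta+\eta^{-1}=c(\zeta+\zeta^{-1})\qquad(\zeta\neq0).
\end{equation}
If $|\eta|=1$, then \eqref{jouk} gives $\zeta+\zeta^{-1}\in[-2,2]$, and so $|\zeta|=1$. Since $\eta(0)=0$, we conclude that $|\eta|\leq1$ on the closed disc.

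Let $\zeta=e^{-i\theta}$ and $y=c\cos\theta$. Then $\eta+\eta^{-1}=2y$ and $\re u=-\log|\eta|$. If $|y|\leq1$, then $|\eta|=1$ and $\re\eta=y$. If $y=\pm\cosh\beta$ with $\beta>0$, then $\eta=\pm e^{-\beta}$. Therefore
\begin{equation}\label{bdry}
(\re u,\re w)=\begin{cases}(0,0)&\text{if }|y|\leq1,\\(\beta,\pm\gamma\sinh\beta)&\text{if }y=\pm\cosh\beta.\end{cases}
\end{equation}
From now on we substitute $\zeta=e^{-z}$ and regard $u,\eta,w$ as functions on the half-plane $\re z\geq0$. Differentiating \eqref{jouk} at $z=0$ gives $\eta'(0)=0$. Hence
\begin{equation}\label{der}
u(0)=\beta_0,\quad w(0)=\gamma\sinh\beta_0,\quad u'(0)=-1,\quad w'(0)=-\gamma c.
\end{equation}

Next, consider
\[
F(z)=h^{-z}e^{w(z)x}h^{z+u(z)}=\exp\big(w(z)h^{-z}xh^z\big)h^{u(z)}.
\]
By \eqref{type} and the boundedness of $e^zw(z)$, the function $F$ is bounded on the half-plane. For real $\theta$, the operator $F(i\theta)$ differs from $e^{(\re w)x}h^{\re u}$ by unitary factors on the left and on the right. So \eqref{bdry} yields
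\begin{equation}\label{norm}
\|F(i\theta)\|_{K/\re u(i\theta)}=e^{f(c\cos\theta)},
\end{equation}
where the norm is the operator norm if $\re u(i\theta)=0$. By polar decomposition, $F(0)=e^{f(c)}\omega^{\beta_0/K}v$, where $v$ is unitary, $\omega$ is positive and invertible, and $\tau(\omega)=1$. Put
\[
G(z)=e^{-f(c)}\tau\big(F(z)v^*\omega^{1-u(z)/K}\big),\qquad Q(z)=\sum_k\alpha_ke^{-kz}.
\]
Then $G(0)=1$ and $\re Q(i\theta)=q(c\cos\theta)$. H\"older's inequality, \eqref{norm} and the maximality of $c$ give
\[
|G(i\theta)|\leq e^{f(c\cos\theta)-f(c)}\leq e^{q(c\cos\theta)-q(c)}=\big|e^{Q(i\theta)-Q(0)}\big|.
\]
The function $Ge^{Q(0)-Q}$ is bounded and continuous on the closed half-plane, and holomorphic inside it and near $0$. By the Phragm\'en--Lindel\"of principle its modulus is at most $1$ on the half-plane. It equals $1$ at $0$, so its derivative there has nonpositive real part. That is,
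\begin{equation}\label{hopf}
(\Lambda q)(c)=-Q'(0)\leq-\re G'(0).
\end{equation}
Finally, \eqref{der} gives $F'(0)=-(\log h+\gamma cx)F(0)$. Consequently
\[
-G'(0)=\gamma c\,\tau(\omega x)-K^{-1}\tau\big(\omega(\log\omega-\log\rho)\big)\leq K^{-1}P(K\gamma cx).
\]
Together with \eqref{hopf}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RGT}]
We invert $\Lambda$ by means of the positive operator
\[
(\mathcal{I}g)(y)=\int_0^\infty\Big[\frac{1+\sech s}2\,g(y\sech s)+\frac{1-\sech s}2\,g(-y\sech s)\Big]ds.
\]
Let $n\geq1$ and $m=\lceil n/2\rceil$. Then $\mathcal{I}$ multiplies the monomial $y^n$ by
\[
\int_0^\infty\sech^{2m}s\,ds=\frac{(2m-2)!!}{(2m-1)!!}.
\]
If $W_n$ is a sum of $n$ independent symmetric signs, then $\cos^n\theta=\mathbb{E}\cos(W_n\theta)$. So $\Lambda$ multiplies $y^n$ by $\mathbb{E}|W_n|=(2m-1)!!/(2m-2)!!$. Thus $\Lambda\mathcal{I}g=g$ for every polynomial $g$ with $g(0)=0$.

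Define $g_0(y)=K^{-1}P(K\gamma yx)$ for $1\leq|y|\leq c_0$ and $g_0(y)=0$ for $|y|<1$. Let $g$ be a real polynomial such that
\begin{equation}\label{adm}
g(0)=0,\qquad g\geq0\text{ on }[-1,1],\qquad g(y)>g_0(y)\text{ for }1\leq|y|\leq c_0,
\end{equation}
and put $q=\mathcal{I}g$. On $[-1,1]$ we have $q\geq0=f$. If $f-q$ had a positive maximum, it would be attained at some $c$ with $|c|>1$. Lemma \ref{touch} would then give $g(c)\leq g_0(c)$, contrary to \eqref{adm}. Hence $f(c_0)\leq(\mathcal{I}g)(c_0)$.

The function $g_0(y)/y^2$, taken to be $0$ at $0$, is bounded and continuous except for possible jumps at $\pm1$. By the Weierstrass theorem there are polynomials $r_k$, uniformly bounded on $[-c_0,c_0]$ and converging to it at all $y\neq\pm1$, such that each $g(y)=y^2r_k(y)$ satisfies \eqref{adm}. Dominated convergence gives $f(c_0)\leq(\mathcal{I}g_0)(c_0)$. Now $c_0\sech s\geq1$ exactly when $s\leq K/2$, and $K\gamma c_0=\kappa$. In view of \eqref{end}, we have proved \eqref{main}.

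The weights in \eqref{main} are nonnegative and have total mass $1$. The identities in \eqref{xi} follow from $\frac2K\int_0^{K/2}\sech^2s\,ds=1/\kappa$.
\end{proof}

We return to an arbitrary $(\M,\varphi)$. In the commutative case, the next result is one half of the Bobkov--G\"otze theorem \cite{BG}.

\begin{corollary}
Let $x$ be self-adjoint with bandwidth at most $K$, and let $v>0$. If $(\psi(x)-\varphi(x))^2\leq2vD(\psi\|\varphi)$ for all normal states $\psi$, then
\[
\Prob(x-\varphi(x)\geq t)\leq\exp\Big(\frac{-t^2}{2\kappa v}\Big)\qquad(t\geq0).
\]
\end{corollary}

\begin{proof}
Put $y=x-\varphi(x)$. The hypothesis gives $P(\lambda y)\leq v\lambda^2/2$ for all real $\lambda$. Hence $\log\varphi(e^{\lambda y})\leq\kappa v\lambda^2/2$ by Theorem \ref{RGT}, and \eqref{cheb} applies. Here and below, the case $K=0$ follows by letting $K\to0$.
\end{proof}

\begin{remark}
For matrices, replace $x$ by $\lambda x$ in \eqref{main} and compare the terms of order $\lambda^2$. This bounds the variance of $x$ by $\kappa$ times its Duhamel variance. That second-order bound is a known consequence of the fluctuation--dissipation relation, which also underlies the Falk--Bruch inequality \cite{FB, DLS}. Theorem \ref{RGT} extends it to the whole Laplace transform with no loss in the constant.
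\end{remark}

\section{Bennett inequality}

To apply Theorem \ref{RGT} we need to estimate $P(\lambda S_n)$. We do so by Marton's entropy argument \cite{MAR}, which was adapted to quantum product states in \cite{DMTL}.

\begin{lemma}\label{sub}
Let $y_1,\ldots,y_n$ be self-adjoint.\\
(i) If $y_j\in\M_j$, where $\M_0\subseteq\cdots\subseteq\M_n$ are invariant subalgebras, then
\[
P\Big(\sum_{j=1}^ny_j\Big)\leq\sum_{j=1}^n\log\|\E_{j-1}(e^{y_j})\|.
\]
(ii) If $y_j\in\A_j$, where the $\A_j$ are invariant and successively independent over $\mathbb{C}$, then $P(\sum_jy_j)\leq\sum_jP(y_j)$.
\end{lemma}

\begin{proof}
Let $D(\psi\|\varphi)<\infty$ and $d_j=D(\psi|_{\M_j}\|\varphi|_{\M_j})$. Lemma \ref{ent} gives $d_n-d_0\leq D(\psi\|\varphi)$ and
\[
d_j-d_{j-1}=D\big(\psi|_{\M_j}\,\big\|\,\psi\circ\E_{j-1}|_{\M_j}\big)\geq\psi(y_j)-\log\|\E_{j-1}(e^{y_j})\|.
\]
Summation proves (i). In case (ii), $\psi\circ\E_{j-1}=\varphi$ on $\A_j$ by \eqref{square}. Using Lemma \ref{ent}(i) twice, we get
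\[
d_j-d_{j-1}\geq D(\psi|_{\A_j}\|\varphi|_{\A_j})\geq D(\psi\circ\E_{\A_j}\|\varphi)\geq\psi(y_j)-P(y_j),
\]
and we sum again.
\end{proof}

\begin{theorem}[Non-tracial Bennett inequality]\label{BEN}
Let $1\leq r\leq2$ and let $x_1,\ldots,x_n$ be self-adjoint martingale differences of bandwidth at most $K$. Suppose that $\|x_j\|\leq M$ and $\E_{j-1}(|x_j|^r)\leq b_j^r$ for positive numbers $M$ and $b_j$. Then for $t\geq0$,
\begin{equation}\label{ben}
\Prob(S_n\geq t)\leq\exp\left(\frac{-b}{\kappa M^r}\,\Phi\Big(\frac{tM^{r-1}}b\Big)\right),
\end{equation}
where $\Phi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha$ and $b=\sum_{j=1}^nb_j^r$.
\end{theorem}

\begin{proof}
For $|s|\leq M$ and $\lambda\in\mathbb{R}$, the exponential series gives
\[
e^{\lambda s}\leq1+\lambda s+|s|^rM^{-r}(e^{|\lambda|M}-1-|\lambda|M).
\]
Put $g(\lambda)=bM^{-r}(e^{\lambda M}-1-\lambda M)$. By the functional calculus and Lemma \ref{sub}(i), $P(\lambda S_n)\leq g(|\lambda|)$ for all real $\lambda$. The function $g(\lambda)/\lambda^2$ increases on $(0,\infty)$. So Theorem \ref{RGT} shows that, for $\lambda\geq0$,
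\[
\log\varphi(e^{\lambda S_n})\leq\mathbb{E}g(|\xi|\lambda)\leq\frac{\mathbb{E}\xi^2}{\kappa^2}\,g(\kappa\lambda)=\frac{g(\kappa\lambda)}\kappa .
\]
Now use \eqref{cheb} with $\kappa\lambda=M^{-1}\log(1+tM^{r-1}/b)$.
\end{proof}

The estimate $\Phi(\alpha)\geq\alpha^2/(2+2\alpha/3)$ gives a Bernstein inequality.

\begin{corollary}
Under the hypotheses of Theorem \ref{BEN},
\[
\Prob(S_n\geq t)\leq\exp\left(\frac{-t^2M^{r-2}}{\kappa\,(2b+(2/3)tM^{r-1})}\right).
\]
\end{corollary}

\section{Hoeffding inequality}

In this section we prove the Hoeffding inequality and show that the factor $\kappa$ cannot be lowered. For $K=0$, Theorem \ref{HOE} contains the tracial inequality of \cite{SM1} and the classical one of \cite{HOE}.

\begin{theorem}[Non-tracial Hoeffding inequality]\label{HOE}
Let $x_1,\ldots,x_n$ be self-adjoint martingale differences of bandwidth at most $K$ such that $a_j\leq x_j\leq b_j$ for real numbers $a_j<b_j$. Then for $t\geq0$,
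\begin{equation}\label{hoe}
\Prob(S_n\geq t)\leq\exp\left\{\frac{-2t^2}{\kappa\sum_{j=1}^n(b_j-a_j)^2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{SM1}, we bound $s\mapsto e^{\lambda s}$ on $[a_j,b_j]$ by its chord and apply $\E_{j-1}$. Hoeffding's scalar lemma \cite{HOE} then gives, for all real $\lambda$,
\begin{equation}\label{hl}
\E_{j-1}(e^{\lambda x_j})\leq\frac{b_je^{\lambda a_j}-a_je^{\lambda b_j}}{b_j-a_j}\leq e^{\lambda^2(b_j-a_j)^2/8}.
\end{equation}
Let $v=\frac14\sum_j(b_j-a_j)^2$. Lemma \ref{sub}(i) yields $P(\lambda S_n)\leq v\lambda^2/2$, and Theorem \ref{RGT} yields $\log\varphi(e^{\lambda S_n})\leq\kappa v\lambda^2/2$. Take $\lambda=t/(\kappa v)$ in \eqref{cheb}.
\end{proof}

\begin{theorem}\label{OPT}
Let $K,C,\kappa'>0$. Suppose that \eqref{hoe}, or \eqref{ben} with $r=2$, remains valid in all noncommutative probability spaces when $\kappa$ is replaced by $\kappa'$ and the right-hand side is multiplied by $C$. Then $\kappa'\geq\kappa(K)$.
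\end{theorem}

\begin{proof}
We build a martingale whose large deviations imitate those of a family of harmonic oscillators. For $0\leq s\leq1$ put
\[
u_+(s)=\frac K2\Big(\frac1{e^K-1}+1-s\Big),\quad u_-(s)=\frac K2\Big(\frac1{e^K-1}+s\Big),\quad\nu=\frac{2u_+u_-}K .
\]
Then $u_++u_-=\kappa$, $\int_0^1u_\pm=\kappa/2$ and $\nu'=u_+-u_-$. Also,
\[
0<\nu(0)=\nu(1)\leq\nu(s)\leq\nu(1/2)=\frac{\kappa^2}{2K}.
\]
The function $\log(u_-/u_+)$ runs from $-K$ to $K$ and has derivative $\kappa/\nu$. Integration by parts therefore gives
\begin{equation}\label{action}
\int_0^1(u_+-u_-)\log\frac{u_-}{u_+}\,ds=2K\nu(0)-\kappa.
\end{equation}
Fix an integer $J\geq1$ and $0<\delta<1/2$. Let $\lambda\to\infty$ through values for which $m=\kappa\lambda^2/2$ is an integer. Let $I$ be the set of integers in $[\lambda^2\nu(0)/2,\,2\lambda^2\nu(1/2)]$.

\emph{The martingale.} Let $\mathfrak{B}=L^\infty[0,1]\,\overline\otimes\,B(\ell^2(\mathbb{N}_0))$. Its state is the product of Lebesgue measure and the diagonal density with entries $(1-e^{-K})e^{-Kk}$, $k\geq0$. The diagonal subalgebra $L^\infty([0,1]\times\mathbb{N}_0)$ is fixed pointwise by the modular group. It contains the uniformly distributed variable
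\[
U(y,k)=1-e^{-Kk}+y(1-e^{-K})e^{-Kk}.
\]
List the points of $\{-1,1\}^N$ in nondecreasing order of their coordinate sums, and let $(\epsilon_1,\ldots,\epsilon_N)$ be the point with index $\lceil2^NU\rceil$. These are independent symmetric signs. Put $X=N^{-1/2}\sum_i\epsilon_i$.

For $k\geq1$, the value $X(y,k)$ is at least the $(1-e^{-Kk})$-quantile of $X$. As $N\to\infty$, this quantile tends to the corresponding Gaussian quantile, which is asymptotic to $\sqrt{2Kk}$ as $k\to\infty$. Hence, for large $\lambda$ and all $N\geq N(\lambda)$,
\begin{equation}\label{quant}
X(y,k)\geq(1-\delta)\sqrt{2Kk}\qquad(k\in I).
\end{equation}

Let $W=\frac12\sum_{k,k+1\in I}(e_{k,k+1}+e_{k+1,k})$, where the $e_{k,l}$ are the matrix units. This is a self-adjoint contraction of bandwidth at most $K$. Let $(\M,\varphi)$ be the tensor product of copies $\mathfrak{B}^{(0)},\ldots,\mathfrak{B}^{(J)}$ of $\mathfrak{B}$, and put
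\[
x_{j,i}=N^{-1/2}W^{(j-1)}\epsilon_i^{(j)}\qquad(1\leq j\leq J,\ 1\leq i\leq N).
\]
Let $\M_{j,i}$ be generated by $\mathfrak{B}^{(0)},\ldots,\mathfrak{B}^{(j-1)}$ and $\epsilon_1^{(j)},\ldots,\epsilon_i^{(j)}$. These subalgebras are invariant and increase in the lexicographic order. With $\mathfrak{B}^{(0)}$ as the initial algebra, the $x_{j,i}$ are self-adjoint martingale differences of bandwidth at most $K$ and norm at most $N^{-1/2}$. Their sum is
\[
S=\sum_{j=1}^JW^{(j-1)}X^{(j)}.
\]

\emph{An upper bound.} The function $\Phi(\alpha)/\alpha^2=\int_0^1\frac{1-s}{1+\alpha s}\,ds$ is decreasing and tends to $1/2$ as $\alpha\to0$. So either hypothesis of the theorem implies
\[
\Prob(S\geq t)\leq C\exp\Big(-\frac{JN}{\kappa'}\Phi\Big(\frac t{J\sqrt N}\Big)\Big).
\]
The right-hand side decays faster than any exponential in $t$, and it decreases to $Ce^{-t^2/(2\kappa'J)}$ as $N\to\infty$. Integrating against $\lambda e^{\lambda t}$, we get
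\begin{equation}\label{up}
\limsup_{N\to\infty}\varphi(e^{\lambda S})\leq1+C\lambda\sqrt{2\pi\kappa'J}\,e^{\kappa'J\lambda^2/2}.
\end{equation}

\emph{A lower bound.} The estimates below are uniform in $N\geq N(\lambda)$ and in the point of $[0,1]^{J+1}$, which we fix. The operator $S$ leaves $\ell^2(I^{J+1})$ invariant and has nonnegative entries there. By \eqref{quant}, the entry for a step $\pm1$ in coordinate $j-1$ is at least $(1-\delta)\sqrt{Kk_j/2}$, where $k_j$ is the current value of coordinate $j$. Let $\mathbf{k}$ have the coordinates
\[
k_0=\cdots=k_{J-1}=\lceil\lambda^2\nu(0)\rceil,\qquad k_J=\lceil\lambda^2\nu(1/2)\rceil.
\]

Consider distinct times $s^\pm_{j,i}\in[0,1]$, where $0\leq j<J$ and $1\leq i\leq m$. They determine a closed walk from $\mathbf{k}$ in which coordinate $j$ moves by $\pm1$ at time $s_{j,i}^\pm$. Let $\Pi$ be the product of the entries of $\lambda S$ along this walk, with $\Pi=0$ if the walk leaves $I^{J+1}$. Each such walk arises from a set of times of measure $(m!)^{2J}/(2mJ)!$. Keeping only the term of degree $2mJ$ in the exponential series, we obtain
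\begin{equation}\label{path}
(e^{\lambda S})_{\mathbf{k}\mathbf{k}}\geq(m!)^{-2J}\int_{[0,1]^{2mJ}}\Pi=(m!)^{-2J}\,\mathbb{E}\Big[\Pi\prod_{j,i,\pm}\frac\kappa{2u_\pm(s^\pm_{j,i})}\Big].
\end{equation}
In the last expression the times $s_{j,i}^\pm$ are independent, with densities $2u_\pm/\kappa$.

Since $\nu'=u_+-u_-$, the Glivenko--Cantelli theorem shows that, with probability tending to $1$, each coordinate $j<J$ stays between $(1-\delta)\lambda^2\nu(s)$ and $(1+\delta)\lambda^2\nu(s)$ at all times $s$. Coordinate $J$ does not move and is at least $\lambda^2\nu(s)$. On this event the walk remains in $I^{J+1}$, and an entry of $\lambda S$ used at time $s$ is at least $(1-\delta)^2\lambda^2\sqrt{u_+(s)u_-(s)}$. The quantity in square brackets in \eqref{path} is then at least
\[
\big((1-\delta)^2m\big)^{2mJ}\prod_{j,i,\pm}\sqrt{\frac{u_\mp(s_{j,i}^\pm)}{u_\pm(s_{j,i}^\pm)}} .
\]
By the law of large numbers and \eqref{action}, the logarithm of the last product, divided by $\lambda^2$, converges in probability to $J(K\nu(0)-\kappa/2)$. Also, $m^{2m}/(m!)^2=e^{\kappa\lambda^2+o(\lambda^2)}$. Hence
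\[
\log(e^{\lambda S})_{\mathbf{k}\mathbf{k}}\geq J\lambda^2\Big(\frac\kappa2+K\nu(0)+2\kappa\log(1-\delta)\Big)-o(\lambda^2).
\]
The entry of the density at $\mathbf{k}$ is $\exp\big(-\lambda^2(JK\nu(0)+\kappa^2/2)+O(1)\big)$. Since all diagonal entries of $e^{\lambda S}$ are positive, we conclude that
\[
\log\varphi(e^{\lambda S})\geq\frac{\lambda^2}2\big(J\kappa+4J\kappa\log(1-\delta)-\kappa^2\big)-o(\lambda^2).
\]
Comparison with \eqref{up} gives $\kappa'\geq\kappa+4\kappa\log(1-\delta)-\kappa^2/J$. It remains to let $\delta\to0$ and $J\to\infty$.
\end{proof}

\section{Hoeffding inequality for independent variables}

For a trace, independent sums and martingales have the same best constant in the exponent of the Hoeffding inequality. We now show that for general states the two constants differ when $K$ is large. Let $\kappa_0(K)$ be the least number that can replace $\kappa$ in \eqref{hoe} whenever the $x_j$ have bandwidth at most $K$, satisfy $\varphi(x_j)=0$, and belong to invariant subalgebras that are successively independent over $\mathbb{C}$.

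\begin{theorem}\label{IND}
For $K>1$ we have
\begin{equation}\label{k0}
\kappa_0(K)\leq\frac K{\log K}\Big(1+\frac{12}{\log K}\Big).
\end{equation}
Moreover, $\kappa_0(K)\sim K/\log K$ as $K\to\infty$.
\end{theorem}

The upper bound rests on two lemmas. The first uses the differentiation of norms familiar from Gross's work \cite{GRO}. The second uses a unitary perturbation, as in the theory of passive states \cite{PW}.

\begin{lemma}\label{flow}
If $x$ is self-adjoint with finite bandwidth and $0<\alpha\leq1/2$, then
\[
\log\varphi(e^x)\leq2\int_0^\alpha P\Big(\frac1{2\alpha}\re\sigma_{is}(x)\Big)ds.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{red} we may assume that $\varphi=\tau(\rho\,\cdot\,)$ with $\tau$ finite and $\rho\in\M$ invertible. For $0\leq s\leq\alpha$ let $Y(s)=\rho^{s-\alpha}e^{sx/(2\alpha)}\rho^\alpha$. Then $Y(0)=1$ and
\[
Y'=BY,\qquad B=\log\rho+\frac1{2\alpha}\sigma_{i(\alpha-s)}(x).
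\]
For $s>0$ put $Z=(YY^*)^{1/(2s)}$, $\omega=Z/\tau(Z)$ and $\ell(s)=\log\|Y(s)\|_{1/s}=s\log\tau(Z)$. Differentiation under the trace gives
\[
\ell'(s)=\tau(\omega\re B)-\tau(\omega\log\omega)\leq P\Big(\frac1{2\alpha}\re\sigma_{i(\alpha-s)}(x)\Big).
\]
Since $\|Y^{-1}\|^{-1}\tau(1)^s\leq\|Y\|_{1/s}\leq\|Y\|\tau(1)^s$, we have $\ell(0+)=0$. By H\"older's inequality,
\[
\tfrac12\log\varphi(e^x)=\log\|e^{x/2}\rho^{1/2}\|_2\leq\log\|e^{x/2}\rho^\alpha\|_{1/\alpha}=\ell(\alpha).
\]
Integrating $\ell'$ completes the proof.
\end{proof}

\begin{lemma}\label{one}
Let $x$ be self-adjoint with bandwidth at most $K$, where $K>0$. Suppose that $\varphi(x)=0$ and $a\leq x\leq b$ for real numbers $a<b$. Then for $s\geq0$ and $\lambda\in\mathbb{R}$,
\[
P(\lambda\re\sigma_{is}(x))\leq\frac{\lambda^2(b-a)^2}8\Big(1+\frac{2e^{Ks}}{\sqrt K}\Big)^2.
\]
\end{lemma}

\begin{proof}
We may assume that $b-a=2$. Then $P(\lambda x)\leq\lambda^2/2$ by \eqref{GT} and \eqref{hl}. Let $\partial$ be the generator of $(\sigma_t)$ and put $y=\int_0^s\im\sigma_{it}(x)\,dt$. Since $\frac d{dt}\sigma_{it}(x)=i\partial\sigma_{it}(x)$, we have
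\[
\re\sigma_{is}(x)=x-\partial y.
\]
The element $y$ does not change when $x$ is replaced by the contraction $x-(a+b)/2$. Hence $\|y\|\leq e^{Ks}/K$ and $\|\partial y\|\leq2e^{Ks}$.

Let $v=e^{i\lambda y}$. The state $\varphi(v^*\cdot v)$ has the Connes cocycle $\Gamma_t=v\sigma_t(v^*)$. It satisfies $\Gamma_t'=i\Gamma_t\sigma_t(h)$, where
\[
h=-iv\,\partial(v^*)=-\int_0^\lambda e^{ity}(\partial y)e^{-ity}\,dt.
\]
So $P(h)=0$ by Lemma \ref{ent}(iv). Put $\theta=2e^{Ks}/\sqrt K$. Then
\[
P(-\lambda\partial y)\leq\|h+\lambda\partial y\|\leq\lambda^2\|y\|\,\|\partial y\|\leq\theta^2\lambda^2/2
\]
for all real $\lambda$. By convexity,
\begin{align*}
P(\lambda(x-\partial y))&\leq\frac1{1+\theta}P\big((1+\theta)\lambda x\big)+\frac\theta{1+\theta}P\Big(-\frac{1+\theta}\theta\lambda\,\partial y\Big)\\
&\leq\frac{(1+\theta)^2\lambda^2}2.\qedhere
\end{align*}
\end{proof}

The lower bound comes from the next construction. As in Landauer's erasure process, the energy of a few excited two-level systems is spent on aligning many independent signs.

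\begin{lemma}\label{ex}
Let $m,n\geq1$ be integers and $K,c,t>0$. Let $X=n^{-1/2}\sum_{j=1}^n\epsilon_j$ for independent symmetric signs $\epsilon_j$, and suppose that $\mathbb{P}(X\geq t)\geq e^{-mK}$. Then some matrix algebra with a faithful state $\varphi$ contains $n+m+1$ self-adjoint elements $x_j$ with the following properties.\\
(i) They have mean $0$ and bandwidth at most $K$, and lie in invariant subalgebras that are successively independent over $\mathbb{C}$.\\
(ii) The first $n$ have norm $n^{-1/2}$ and the other $m+1$ have norm $c$.\\
(iii) Their sum $S$ satisfies
\begin{equation}\label{mom}
\varphi(S^{2k})\geq\frac{c^{2m+2}\,t^{2k-2m-2}}{12\cdot2^m}\qquad(k\geq m+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\lceil e^{mK}\rceil$ and
\[
\Omega=\{-1,1\}\times\{-1,1\}^n\times\{0,1\}^m\times\{0,1,\ldots,d\}.
\]
Give $\Omega$ the following product probability measure. The signs $\epsilon_0$ and $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ are uniform. Each of the $m$ bits takes the values $0$ and $1$ with weights in the ratio $1:e^{-K}$. In the last coordinate, each nonzero value has $e^{-mK}$ times the weight of $0$. Let $\varphi$ be the corresponding diagonal state on $B(\ell^2(\Omega))$. The operator $q_i$ that flips the $i$th bit has mean $0$ and bandwidth at most $K$.

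By hypothesis there is an injection $\epsilon\mapsto(\epsilon',l)$ from $\{X\geq0\}$ into $\{X\geq t\}\times\{1,\ldots,d\}$. Let $V$ be the permutation matrix that exchanges
\[
(\epsilon_0,\epsilon,(1,\ldots,1),0)\longleftrightarrow(\epsilon_0,\epsilon',(0,\ldots,0),l)
\]
whenever $X(\epsilon)\geq0$, and fixes all other points. Exchanged points have equal weights, so $V$ is a self-adjoint unitary fixed by the modular group. Our variables are
\[
n^{-1/2}\epsilon_1,\ \ldots,\ n^{-1/2}\epsilon_n,\quad cq_1,\ \ldots,\ cq_m,\quad c\,\epsilon_0V.
\]
The subalgebras are ${\rm span}\{1,\epsilon_j\}$, the full matrix algebras of the bits, and ${\rm span}\{1,\epsilon_0V\}$. All of them are invariant. The first $n+m$ lie in different tensor factors. If $y$ belongs to the algebra they generate, then $\varphi(\epsilon_0Vy)=\varphi(\epsilon_0)\varphi(Vy)=0$. This proves (i) and (ii).

The subspace $\ell^2(\{\epsilon_0=1,\,X\geq0\})$ is invariant under $S$, and $S$ has nonnegative entries on it. Start at a point $(1,\epsilon,(0,\ldots,0),0)$ with $X(\epsilon)\geq0$. Flip the $m$ bits, apply $V$, stay at the resulting point for $2k-2m-2$ steps, and return along the same route. This walk shows that the diagonal entry of $S^{2k}$ at the starting point is at least $c^{2m+2}t^{2k-2m-2}$. The starting points have total probability at least $\frac12\cdot\frac12\cdot2^{-m}\cdot\frac13$. All diagonal entries of $S^{2k}$ are nonnegative, so \eqref{mom} follows.
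\end{proof}

\begin{proof}[Proof of Theorem \ref{IND}]
Let $v=\frac14\sum_j(b_j-a_j)^2$ and $\alpha=(\log K)/(2K)$. Then $0<\alpha\leq1/2$ and $e^{K\alpha}=\sqrt K$. Since $\re\sigma_{is}(x_j)\in\A_j$, Lemmas \ref{flow}, \ref{sub}(ii) and \ref{one} give
\[
\log\varphi(e^{\lambda S_n})\leq\frac{v\lambda^2}{4\alpha^2}\int_0^\alpha\Big(1+\frac{2e^{Ks}}{\sqrt K}\Big)^2ds\leq\frac{v\lambda^2}2\cdot\frac{\alpha+6/K}{2\alpha^2}.
\]
The last fraction equals the right-hand side of \eqref{k0}. Thus \eqref{k0} follows from \eqref{cheb}.

For the lower bound, fix $m$, put $c=1/(m+1)$ and let $K\to\infty$. Choose $t$ so that a standard Gaussian variable exceeds $t$ with probability $2e^{-mK}$. Then $t^2\sim2mK$. By the central limit theorem, Lemma \ref{ex} applies for some $n$. For its variables, $v:=\sum_j\|x_j\|^2=(m+2)/(m+1)$.

The definition of $\kappa_0=\kappa_0(K)$, applied to $S$ and $-S$, gives $\Prob(|S|\geq s)\leq2e^{-s^2/(2\kappa_0v)}$. Integrating this bound and using \eqref{mom}, we obtain
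\[
\frac{t^{2k}}{12\cdot2^m}\Big(\frac ct\Big)^{2m+2}\leq\varphi(S^{2k})\leq2\,k!\,(2\kappa_0v)^k\qquad(k\geq m+1).
\]
Take $k=\lceil(m+1)\log K\rceil$ and extract $k$th roots. We have $(c/t)^{(2m+2)/k}\to1/e$ and $(k!)^{1/k}\sim k/e$. Therefore
\[
\kappa_0(K)\geq(1-o(1))\frac{t^2}{2vk}=(1-o(1))\frac m{m+2}\cdot\frac K{\log K}.
\]
Since $m$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
For successive independence over an arbitrary invariant subalgebra $\N$, the best factor in \eqref{hoe} lies between $\kappa_0(K)$ and $\kappa(K)$. We do not determine it here.
\end{remark}

\section{Rosenthal inequality}

Theorem \ref{IND} shows that the Hoeffding inequality needs a restriction on the bandwidth. In this last section we drop that restriction and ask which moments can still be controlled. For a trace, the Rosenthal inequality holds for all $2\leq p<\infty$; see \cite{JX}.

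\begin{theorem}\label{ROS}
(i) Let $\N\subseteq\A_j\subseteq\M$ be invariant and successively independent over $\N$. If $x_j\in\A_j$ are self-adjoint and $\E_\N(x_j)=0$, then
\[
\varphi(S_n^4)\leq2\sum_{j=1}^n\varphi(x_j^4)+6\Big(\sum_{j=1}^n\|\E_\N(x_j^2)\|\Big)^2.
\]
(ii) If $p>4$, then there is no constant $C(p)$ such that
\[
\varphi(|S_n|^p)\leq C(p)\left\{\sum_{j=1}^n\varphi(|x_j|^p)+\Big(\sum_{j=1}^n\|x_j\|^2\Big)^{p/2}\right\}
\]
for all such sequences, even when $\N=\mathbb{C}$ and $\M$ ranges only over matrix algebras.
\end{theorem}

\begin{proof}
(i) Put $\|y\|_\varphi=\varphi(y^*y)^{1/2}$, $v_j=\|\E_\N(x_j^2)\|$ and $B_j=v_1+\cdots+v_j$. We have
\[
S_n^2=\sum_{j=1}^nx_j^2+\sum_{j=2}^n(x_jS_{j-1}+S_{j-1}x_j).
\]
Independence gives $|\varphi(x_i^2x_j^2)|\leq v_iv_j$ for $i\neq j$. Hence
\[
\Big\|\sum_{j=1}^nx_j^2\Big\|_\varphi^2\leq\sum_{j=1}^n\varphi(x_j^4)+B_n^2.
\]
Next, $\E_\N(S_{j-1}^2)=\sum_{i<j}\E_\N(x_i^2)\leq B_{j-1}$. So \eqref{square} yields
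\begin{align*}
\|x_jS_{j-1}\|_\varphi^2&=\varphi\big(S_{j-1}\E_\N(x_j^2)S_{j-1}\big)\leq v_jB_{j-1},\\
\|S_{j-1}x_j\|_\varphi^2&=\varphi\big(x_j\E_\N(S_{j-1}^2)x_j\big)\leq v_jB_{j-1}.
\end{align*}
The elements $x_jS_{j-1}+S_{j-1}x_j$ are martingale differences, and thus orthogonal. The square of the norm of their sum is at most $4\sum_jv_jB_{j-1}\leq2B_n^2$. Since $\varphi(S_n^4)=\|S_n^2\|_\varphi^2$, the assertion follows from $\|y+z\|_\varphi^2\leq2\|y\|_\varphi^2+2\|z\|_\varphi^2$.

(ii) Apply Lemma \ref{ex} with $m=c=1$, $t=\sqrt n$ and $K=n\log2$. Then $\sum_j\|x_j\|^2=3$, and the expression in braces is at most $3+3^{p/2}$. On the other hand, $\|S\|\leq\sqrt n+2$, and $\varphi(S^6)\geq n/24$ by \eqref{mom}. For $4<p\leq6$ it follows that
\[
\varphi(|S|^p)\geq\frac n{24(\sqrt n+2)^{6-p}}\longrightarrow\infty\qquad(n\to\infty).
\]
For $p>6$ we use $\varphi(|S|^p)\geq\varphi(S^6)^{p/6}$.
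\end{proof}

\end{document}
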